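\documentclass[12pt,reqno]{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \remark {\noindent {\bf Remark.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \FF {\mathcal{F}}
\def \HH {\mathcal{H}}
\def \al {\alpha}
\def \e {\varepsilon}
\def \d {\delta}
\def \ka {\kappa}
\def \la {\lambda}

\begin{document}
\title{A Nonlinear Elton Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a version of Elton's Theorem for arbitrary metric spaces.
Consider a map from the $n$-dimensional discrete cube into a metric
space under which the edges have mean square length at most $1$ and
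the diagonals have mean length at least $\d n$. Then for every
$0<\al<1/2$ the space contains, with distortion at most $16/\d$, the
$\al$-snowflake of a Hamming cube of dimension
$\lfloor c_\al \d^2 n\rfloor$. These are the parameters of the linear
theorem of Mendelson and Vershynin, and the order of the dimension is
best possible.

A transition occurs at $\al=1/2$. For $1/2\le\al\le1$ and fixed
$\d\le 1/2$, the dimension forced by the same hypothesis is
$n^{1/(2\al)}$ up to logarithmic factors. For the Hamming metric
itself it is thus about $\sqrt n$. The proof replaces a union bound
over the vertices of the cube by a fixed point argument.
\end{abstract}

\section{Introduction}

A diagonal of a cube is never longer than a path of edges joining its
ends. Let $Q_n=\{-1,1\}^n$ carry the Hamming metric $\rho$ and the
uniform probability measure $\mu$. Write $\e$ for a uniform random
point of $Q_n$, and $x^i$ for the point $x$ with its $i$-th sign
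reversed. If a map $f$ from $Q_n$ into a metric space $(M,d)$ satisfies
\begin{equation}                                   \label{edges}
  \frac1n \sum_{i=1}^n \E\, d\big(f(\e),f(\e^i)\big)^2 \le 1,
\end{equation}
then the mean length of its diagonals is at most $n$. We ask what $M$
must contain when this trivial bound is attained up to a factor
$\d>0$, that is, when
\begin{equation}                                   \label{diagonals}
  \E\, d\big(f(\e),f(-\e)\big) \ge \d n.
\end{equation}

Suppose first that $M$ is a Banach space and
$f(\e)=\frac12\sum\e_ix_i$ with $\|x_i\|\le1$. The answer is then
Elton's Theorem \cite{El}. In the optimal form due to S.~Mendelson and
R.~Vershynin \cite{MV}, it says that some $c\d^2n$ of the vectors
$x_i$ are $(C/\d)$-equivalent to the unit vector basis of $\ell_1$.
In particular $M$ contains a Hamming cube of proportional dimension.
Our purpose is to find what survives when no linear structure is
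present.

For $0<\al\le1$, the {\em $\al$-snowflake} of the cube is the metric
space $(Q_m,\rho^\al)$. It {\em embeds into $M$ with distortion $D$}
if there are a map $F:Q_m\to M$ and a number $b>0$ such that
$\frac bD\rho(u,v)^\al\le d(F(u),F(v))\le b\rho(u,v)^\al$ for all
$u,v$. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theorem}                                     \label{main}
  Let $M$ be a metric space and let $f:Q_n\to M$ satisfy
  \eqref{edges} and \eqref{diagonals}. Let $m$ be a positive integer
  such that
  \begin{align*}
    m &\le c\,(1-2\al)\,\d^2n && \text{if } \ 0<\al<1/2,\\
    m^{2\al}\log(em) &\le c\,\d^2n && \text{if } \ 1/2\le\al\le1.
  \end{align*}
  Then there is a map $F:Q_m\to f(Q_n)$ such that for all $u,v\in Q_m$
  $$
  \frac{\d n}{16}\Big(\frac{\rho(u,v)}m\Big)^\al
  \le d\big(F(u),F(v)\big)
  \le n\Big(\frac{\rho(u,v)}m\Big)^\al .
  $$
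\end{theorem}

So below the exponent $1/2$ both the dimension and the distortion of
the linear theorem persist in every metric space. Above it the
dimension drops to a power of $n$, and this loss is unavoidable.

\begin{theorem}                                     \label{sharp}
  Let $0<\d\le1/2$ and $\d^2n\ge2$. There are a finite subset $M$ of
  $\ell_1$ and a map $f:Q_n\to M$ satisfying \eqref{edges} and
  \eqref{diagonals}, with the following property. If $(Q_m,\rho^\al)$
  embeds into $M$ with distortion $D$, then $m\le4\d^2n$, and
  $$
  m^{2\al}\le C D^6\,\d^2n\log(\d^2n)
  \ \ \ \text{provided that } \ 1/2\le\al\le1.
  $$
\end{theorem}

For each $\al<1/2$, the dimension in Theorem \ref{main} therefore has
the right order in both $n$ and $\d$. For $\al\ge1/2$ and fixed
$\d\le1/2$, it is right up to a logarithmic factor. The map in Theorem
\ref{sharp} has a small proportion of long edges. We do not determine
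the best dimension for $\al\ge1/2$ under the stronger assumption that
$f$ is $1$-Lipschitz.

The linear theory rests on shattering. J.~Elton \cite{El}, A.~Pajor
\cite{Pa}, M.~Talagrand \cite{Ta}, and Mendelson and Vershynin
\cite{MV} all find a cube in a coordinate projection of the dual ball;
see also \cite{RV}. A general metric space offers no such dual object
on $\{1,\ldots,n\}$.

The comparison of diagonals with edges in metric spaces goes back to
P.~Enflo \cite{En}. In 1986, J.~Bourgain, V.~Milman and H.~Wolfson
\cite{BMW} defined metric type through the quadratic mean in
\eqref{edges}. They proved that a metric space has no nontrivial type
exactly when it contains all Hamming cubes almost isometrically. This
is one of the basic theorems of the Ribe program, see \cite{Na}.
Later work showed that Enflo type coincides with Rademacher type in
Banach spaces \cite{IHV}, and that the notions of \cite{En} and
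\cite{BMW} have the same critical exponent in all metric spaces
\cite{MP}. Theorem \ref{main} is a finite dimensional counterpart of
the theorem of \cite{BMW}. We know of no earlier bound, under
\eqref{edges} and \eqref{diagonals} alone, in which $m$ is a power
of $n$.

The closest quantitative result is due to M.~Karamanlis and
C.~Kravaris \cite{KK}. They show that a subset of $Q_n$ of fixed
density contains an almost isometric copy of a cube of dimension about
$n^{1/3}$. We raise this to $\sqrt{n/\log n}$ in Corollary
\ref{dense}. We also obtain almost isometric cubes of polynomial
dimension in the setting of Theorem \ref{main}, for every fixed $\d$
(Corollary \ref{isometric}).

Theorem \ref{main} is proved in Section \ref{s:main} and Theorem
\ref{sharp} in Section \ref{s:sharp}. The two corollaries are in
Section \ref{s:appl}. We close the introduction with an outline of the
main proof.

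A random homomorphism $u\mapsto z_u$ from $Q_m$ to $Q_n$, followed by
a random translation $y$, gives a candidate $F(u)=f(z_uy)$. Each
individual distance is close to its mean, with an error of order
$\sqrt n$. But there are $2^m$ vertices. Even for a Lipschitz $f$, the
union bound raises the error to $\sqrt{nm}$, and this permits only
$m\sim n^{1/(1+2\al)}$. Under \eqref{edges} the fluctuations need not
even have exponential tails.

We therefore give each vertex $u$ its own translation $y_u$. All the
$y_u$ are read off a single point $\xi\in[0,1]^n$: the vertex $u$
holds a probability density $p_u$, and it records whether each
coordinate of $\xi$ is above or below the conditional median of $p_u$.
Under $p_u$ the point $y_u$ is exactly uniform. If nearby vertices
hold comparable densities, a martingale argument shows that failure at
$u$ is unlikely {\em under $p_u$}, whatever the densities are.

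Finally, Kakutani's fixed point theorem provides densities each of
which gives its own failure set as much weight as it is allowed to.
Since failure is still unlikely, each failure set must be very small
in volume, apart from a discretization error. Some $\xi$ then avoids
them all.

The median coding is the transformation of Rosenblatt \cite{Ro}, and
its analysis follows Marton's coupling \cite{Ma} and Kakutani's
products of Hellinger integrals \cite{K48}. The use of a fixed point
is modelled on Levin's construction of a measure for which every
sequence is random \cite{Le}.

\section{The Proof of Theorem \ref{main}}           \label{s:main}

In this section $f:Q_n\to M$ is a fixed map satisfying \eqref{edges}.
We regard $Q_n$ as a group under coordinatewise multiplication, and put
$$
w_i(x)=d\big(f(x),f(x^i)\big),\qquad
\Delta(z)=\E\,d\big(f(\e),f(z\e)\big).
$$
The triangle inequality gives $\Delta(zz')\le\Delta(z)+\Delta(z')$ and
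$|\Delta(z)-\Delta(z^i)|\le\E w_i(\e)$. For $0\le p\le1$, let
$\phi(p)=\E\Delta(z)$, where the coordinates of $z$ are independent
and equal $-1$ with probability $p$.

\begin{lemma}                                       \label{l:phi}
  The function $\phi$ is subadditive and $\phi(p)\le pn$. If
  \eqref{diagonals} holds, then $\phi(p)\ge\d pn/2$ for $p\le1/2$.
\end{lemma}

\proof
We have $\phi(p)\le p\sum_i\E w_i(\e)\le pn$. Let $U_1,\ldots,U_n$ be
independent and uniform on $[0,1]$. For a Borel set $I\subset[0,1]$,
let $z(I)\in Q_n$ have $i$-th coordinate $-1$ exactly when $U_i\in I$.
Since $z(I)z(J)=z(I\triangle J)$,
$$
\phi(|I\triangle J|)\le\phi(|I|)+\phi(|J|).
$$
Disjoint $I$ and $J$ give subadditivity. For $0<p\le1/2$, put
$k=\lceil\frac1{2p}\rceil\le\frac1p$, $I=[0,p]$ and $J=I+\frac1{2k}$.
Then $|I\triangle J|=1/k$, and
$\d n\le\phi(1)\le k\phi(1/k)\le2k\phi(p)$.
\endproof

We use the Azuma--Hoeffding inequality in the following form, see
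\cite{Mc}.

\begin{lemma}                                       \label{l:azuma}
  Let $D_1,\ldots,D_n$ be martingale differences for a filtration
  $(\FF_i)$. Assume that, given $\FF_{i-1}$, the variable $D_i$ lies
  in an interval of $\FF_{i-1}$-measurable length $r_i$. Then for all
  $t,r>0$
  $$
  \P\Big\{\Big|\sum_iD_i\Big|\ge t,\ \sum_ir_i^2\le r^2\Big\}
  \le2e^{-2t^2/r^2}.
  $$
\end{lemma}

Indeed, Hoeffding's lemma gives
$\E\exp(\la\sum D_i-\frac{\la^2}8\sum r_i^2)\le1$ for every real
$\la$. A special case is the bounded differences inequality, for a
function of independent variables that changes by at most $r_i$ when
its $i$-th argument is changed.

\subsection*{Coding by medians}

For $x\in Q_n$ put
$$
a_i(x)=\E\,w_i(x_1,\ldots,x_{i-1},\e_i,\ldots,\e_n).
$$
This number depends only on $x_1,\ldots,x_{i-1}$. We call $x$ {\em
regular} if $\sum_ia_i(x)^2\le16n$. By Jensen's inequality and
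\eqref{edges}, $\E\sum_ia_i(\e)^2\le n$. Hence the regular points have
measure at least $15/16$.

Fix a positive integer $T$. Divide $[0,1]^n$, up to a null set, into
$T^n$ equal open cubes, called {\em cells}. A {\em step density} is a
positive probability density that is constant on every cell. Given a
step density $p$ and a point $\xi$, let $q_i$ be the conditional
density of the $i$-th coordinate given $\xi_1,\ldots,\xi_{i-1}$. The
{\em median code} of $\xi$ for $p$ is the point $y\in Q_n$ with
$y_i=1$ if $\xi_i$ exceeds the median of $q_i$, and $y_i=-1$
otherwise.

If $\xi$ is distributed according to $p$, then each $y_i$ is a
symmetric sign conditionally on $\xi_1,\ldots,\xi_{i-1}$. So $y$ is
uniform on $Q_n$. The next lemma compares the codes of one point for
two densities.

\begin{lemma}                                       \label{l:two}
  Let $\ka>0$, and let $p,p'$ be step densities with
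  $p\le e^{2\ka}p'$. Let $\xi$ be distributed according to $p$, and
  let $y,y'$ be its median codes for $p,p'$. Fix $z,z'\in Q_n$ and put
  $x=zy$, $x'=z'y'$. Then the probability that $x$ and $x'$ are both
  regular and
  $$
  \big|d(f(x),f(x'))-\Delta(zz')\big|>14\sqrt{n\ka}
  $$
  is at most $3e^{-\ka}$.
\end{lemma}

\proof
Let $\FF_i$ be generated by $\xi_1,\ldots,\xi_i$, let $q_i,q_i'$ be
the conditional densities of $p,p'$, and put
$\tau_i=\P\{y_i\ne y_i'\mid\FF_{i-1}\}$. This is the $q_i$-measure of
the interval between the two medians. So the two intervals into which
the median of $q_i'$ divides $[0,1]$ have $q_i$-measures
$\frac12\pm\tau_i$. By the Cauchy--Schwarz inequality on each of them,
$$
\beta_i:=\int_0^1\sqrt{q_iq_i'}
\le\sqrt{\tfrac14+\tfrac{\tau_i}2}+\sqrt{\tfrac14-\tfrac{\tau_i}2}
\le\sqrt{1-\tau_i^2}\le e^{-\tau_i^2/2}.
$$
Each factor of the product
$$
\prod_{i=1}^n\frac1{\beta_i}\sqrt{\frac{q_i'(\xi_i)}{q_i(\xi_i)}}
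=\sqrt{\frac{p'(\xi)}{p(\xi)}}\ \prod_{i=1}^n\frac1{\beta_i}
\ \ge\ \exp\Big(-\ka+\frac12\sum_i\tau_i^2\Big)
$$
has conditional mean $1$, so the product has mean $1$. By Markov's
inequality,
\begin{equation}                                    \label{tau}
  \P\Big\{\sum_i\tau_i^2>4\ka\Big\}\le e^{-\ka}.
\end{equation}

Now let $\e$ be independent of $\xi$, and for $0\le i\le n$ put
\begin{multline*}
H_i=\E_\e\,d\Big(f\big(z\cdot(y_1,\ldots,y_i,\e_{i+1},\ldots,\e_n)\big),\\
f\big(z'\cdot(y_1',\ldots,y_i',\e_{i+1},\ldots,\e_n)\big)\Big).
\end{multline*}
Then $H_0=\Delta(zz')$ and $H_n=d(f(x),f(x'))$. Given $\FF_{i-1}$, the
variable $H_i$ is a function $H(y_i,y_i')$ of two signs. By the
triangle inequality, reversing the first sign changes $H$ by at most
$a_i(x)$, and reversing the second changes it by at most $a_i(x')$.
Both numbers are $\FF_{i-1}$-measurable. As $y_i$ is conditionally
symmetric,
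$$
H_{i-1}=\tfrac12\big(H(1,1)+H(-1,-1)\big)
=\E\big(H(y_i,y_i)\mid\FF_{i-1}\big).
$$
Consequently
\begin{equation}                                    \label{drift}
  \big|\E(H_i\mid\FF_{i-1})-H_{i-1}\big|\le\tau_i\,a_i(x').
\end{equation}

The martingale differences $D_i=H_i-\E(H_i\mid\FF_{i-1})$ satisfy the
assumption of Lemma \ref{l:azuma} with $r_i=a_i(x)+a_i(x')$. If $x$
and $x'$ are regular, then $\sum r_i^2\le64n$. So the probability that
they are regular and $|\sum D_i|\ge6\sqrt{n\ka}$ is at most
$2e^{-\ka}$. If $x'$ is regular and $\sum\tau_i^2\le4\ka$, the right
sides of \eqref{drift} add up to at most $8\sqrt{n\ka}$. Together with
\eqref{tau}, this proves the lemma.
\endproof

\subsection*{Finding an equilibrium}

We now turn the mean distances $\Delta$ into actual distances. The
error for a pair $u,v$ involves only $\ka(u,v)$, and not the total
number of points.

\begin{proposition}                                 \label{p:select}
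  Let $(V,\ka)$ be a finite metric space such that
  \begin{equation}                                  \label{kraft}
    \sum_{v\ne u}e^{-\ka(u,v)}\le\frac1{10}
    \ \ \ \text{for every $u\in V$}.
  \end{equation}
  Let $z_u\in Q_n$ for $u\in V$, and let $A\subset Q_n$ satisfy
  $\mu(A)\ge15/16$. Then there are points $x_u\in A$ such that for all
  $u,v\in V$
  \begin{equation}                                  \label{goal}
    \big|d(f(x_u),f(x_v))-\Delta(z_uz_v)\big|\le14\sqrt{n\,\ka(u,v)}.
  \end{equation}
\end{proposition}

\proof
Let $A_0$ be the set of regular points of $A$, so that
$\mu(A_0)\ge7/8$. Take $T=2n|V|$, and let $\HH$ be the set of step
densities $h$ with $\frac12\le h\le2|V|$. It is a compact convex
subset of a finite dimensional space.

To a family ${\bf h}=(h_u)\in\HH^V$ we associate the step densities
$$
p_u=\frac1{Z_u}\sum_{v\in V}e^{-\ka(u,v)}h_v,
\qquad Z_u=\sum_{v\in V}e^{-\ka(u,v)}\le\frac{11}{10}.
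$$
By the triangle inequality for $\ka$, each of these two sums changes
by a factor at most $e^{\ka(u,v)}$ when $u$ is replaced by another
point $v$. Thus $p_u\le e^{2\ka(u,v)}p_v$. Let $y_u(\xi)$ be the
median code of $\xi$ for $p_u$, and put $x_u(\xi)=z_uy_u(\xi)$.

Let $B_u({\bf h})$ be the set of those $\xi$ for which either
$x_u\notin A_0$, or there is a $v\ne u$ such that $x_u,x_v\in A_0$ and
\eqref{goal} fails. It suffices to find ${\bf h}$ and a point $\xi$
outside all the sets $B_u({\bf h})$.

Under $p_u$ the point $x_u$ is uniform. Since $h_u\le Z_up_u$, Lemma
\ref{l:two} and \eqref{kraft} show that for {\em every} ${\bf h}$
\begin{equation}                                    \label{small}
  \int_{B_u({\bf h})}h_u\le\frac{11}{10}\int_{B_u({\bf h})}p_u
  \le\frac{11}{10}\Big(\frac18+\frac3{10}\Big)<\frac12.
\end{equation}

There are finitely many conditional medians, and they depend
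continuously on ${\bf h}$ because the densities are bounded away from
zero. So if ${\bf h}^{(k)}\to{\bf h}$, then for almost every $\xi$ all
the codes for ${\bf h}^{(k)}$ eventually coincide with those for
${\bf h}$. By dominated convergence, the function
$({\bf h},h)\mapsto\int_{B_u({\bf h})}h$ is continuous on
$\HH^V\times\HH$. It is also linear in $h$. Hence the correspondence
$$
{\bf h}\ \longmapsto\ \prod_{u\in V}
\Big\{h\in\HH:\ h\text{ maximizes }\int_{B_u({\bf h})}h\Big\}
$$
has a closed graph and nonempty convex values. By Kakutani's theorem
\cite{K41}, such a correspondence on a finite dimensional compact
convex set has a fixed point. Fix one, and write $B_u=B_u({\bf h})$.
Then \eqref{small} improves to
\begin{equation}                                    \label{all h}
  \int_{B_u}h<\frac12\ \ \ \text{for all $h\in\HH$ and $u\in V$}.
\end{equation}

Let $S_u$ be the union of the cells contained in $B_u$. Its volume
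$|S_u|$ is less than $\frac1{2|V|}$. Otherwise the density
$h=\frac12+\frac1{2|S_u|}{\bf 1}_{S_u}$ would belong to $\HH$ and
violate \eqref{all h}. So the sets $S_u$ together have volume less
than $1/2$.

Call a cell $I_1\times\cdots\times I_n$ {\em split} if, for some $u$
and $i$, the $i$-th conditional median of $p_u$ lies in $I_i$. This
median is determined by $I_1,\ldots,I_{i-1}$. Therefore the split
cells have total volume at most $n|V|/T=1/2$.

Some cell is thus neither split nor contained in any $B_u$. All the
codes are constant on this cell, and membership in $B_u$ depends only
on the codes. So the cell is disjoint from every $B_u$.
\endproof

\subsection*{Building the cube}

A {\em character} of $Q_m$ is a function $\chi(u)=\prod_{i\in S}u_i$,
where $S\subset\{1,\ldots,m\}$.

\begin{proposition}                                 \label{p:cube}
  Let $\chi$ be a random character of $Q_m$, and let $A\subset Q_n$
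  satisfy $\mu(A)\ge15/16$. There is a map $g:Q_m\to A$ such that,
  whenever $\rho(u,v)=j\ge1$,
  $$
  \Big|d\big(f(g(u)),f(g(v))\big)
       -\phi\big(\P\{\chi(u)\ne\chi(v)\}\big)\Big|
  \le30\sqrt{nj\log(em/j)}.
  $$
\end{proposition}

\proof
Put $\ka(u,v)=4j\log(em/j)$, where $j=\rho(u,v)$. This function of $j$
is concave and increasing on $[0,m]$ and vanishes at $0$, so $\ka$ is
a metric on $V=Q_m$. Since $\binom mj\le(em/j)^j$, the sum in
\eqref{kraft} is at most $\sum_{j\ge1}e^{-3j}<1/10$.

Let $\chi_1,\ldots,\chi_n$ be independent copies of $\chi$, and set
$z_u=(\chi_1(u),\ldots,\chi_n(u))$. As $\sum_i(\E w_i(\e))^2\le n$,
the bounded differences inequality shows that, for $u\ne v$,
\begin{equation}                                    \label{hom}
  \Big|\Delta(z_uz_v)-\phi\big(\P\{\chi(u)\ne\chi(v)\}\big)\Big|
  \le\sqrt{n\,\ka(u,v)}
\end{equation}
fails with probability at most $2e^{-2\ka(u,v)}$. Both sides of
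\eqref{hom} depend only on the product $uv$, because $z_uz_v=z_{uv}$.
So it is enough to have \eqref{hom} for one fixed $u$ and all $v$. By
\eqref{kraft}, this happens with positive probability. Fix such a
family $(z_u)$, apply Proposition \ref{p:select}, and put $g(u)=x_u$.
\endproof

The following standard fact supplies the character.

\begin{lemma}                                       \label{l:concave}
  Let $\omega$ be concave and nondecreasing on $[0,m]$, with
  $\omega(0)=0$ and $\omega(m)=1$. There is a random character $\chi$
  of $Q_m$ such that for all $u,v$
  $$
  \tfrac14\,\omega(\rho(u,v))\le\P\{\chi(u)\ne\chi(v)\}
  \le\tfrac12\,\omega(\rho(u,v)).
  $$
\end{lemma}

\proof
Put $s_k=\omega(k)-\omega(k-1)$ for $1\le k\le m$, $s_{m+1}=0$ and
$\la_k=k(s_k-s_{k+1})\ge0$. Then
$\omega(j)=\sum_{k=1}^m\la_k\min(j/k,1)$ for $j=0,\ldots,m$. In
particular $\sum\la_k=1$. Choose $k$ with probability $\la_k$, and
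then include each index in $S$ independently with probability
$\frac1{2k}$. Given $k$, two points at distance $j\ge 1$ are separated
by $\chi$ with probability $\frac12(1-(1-1/k)^j)$. This lies between
$\frac14\min(j/k,1)$ and $\frac12\min(j/k,1)$.
\endproof

\noindent{\bf Proof of Theorem \ref{main}. }
Let $\omega(j)=(j/m)^\al$, and take $\chi$ from Lemma \ref{l:concave}.
By Lemma \ref{l:phi}, if $\rho(u,v)=j$ then
$$
\frac{\d n}8\,\omega(j)\le\phi\big(\P\{\chi(u)\ne\chi(v)\}\big)
\le\frac n2\,\omega(j).
$$
Let $g$ be given by Proposition \ref{p:cube} with $A=Q_n$. Since
$\d\le1$, the map $F=f\circ g$ has the required properties as soon as
\begin{equation}                                    \label{profile}
  30\sqrt{nj\log(em/j)}\le\frac{\d n}{16}\,\omega(j),
  \qquad j=1,\ldots,m.
\end{equation}
With $t=j/m$ and $c=480^{-2}$, this reads
$$
m\,t^{1-2\al}\log(e/t)\le c\,\d^2n.
$$
If $\al<1/2$, then $t^{1-2\al}\log(e/t)\le1/(1-2\al)$ on $(0,1]$. If
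$\al\ge1/2$, the left side is largest at $t=1/m$, where it equals
$m^{2\al}\log(em)$. In both cases \eqref{profile} follows from the
assumption on $m$.
\endproof

\remark
The same proof embeds $(Q_m,\omega\circ\rho)$ with distortion $16/\d$
for every $\omega$ as in Lemma \ref{l:concave} that satisfies
\eqref{profile}.

\section{The Proof of Theorem \ref{sharp}}          \label{s:sharp}

The example is the part of a discrete cube that lies inside a sequence
of random ellipsoids. We use the matrix deviation inequality
(\cite{Sc}, \cite{LMPV}). If $W$ is an $s\times N$ matrix with
independent standard Gaussian entries and $K\subset\R^N$ is bounded,
then
\begin{equation}                                    \label{deviation}
  \E\sup_{x\in K}\Big|\|Wx\|_2-\sqrt s\,\|x\|_2\Big|
  \le C\,\E\sup_{x\in K}|\langle\zeta,x\rangle|,
\end{equation}
where $\zeta$ is a standard Gaussian vector.

\begin{lemma}                                       \label{l:A}
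  There is an absolute constant $C_1\ge1$ with the following property.
  For every $N\ge2$ there are a set $A\subset Q_N$ with
  $\mu(A)\ge1-\frac1{2N^2}$ and, for each integer $s\ge12\log N$, an
  $s\times N$ matrix $W_s$, such that
  \begin{align}
    \|W_sx\|_2&\le2\sqrt{sN} &&\text{for $x\in A$}, \label{inside}\\
    \Big|\|W_sx\|_2-\sqrt s\,\|x\|_2\Big|
    &\le C_1\sqrt{\log N}\,\|x\|_1 &&\text{for $x\in\R^N$}.\label{rip}
  \end{align}
\end{lemma}

\proof
Let $W_s$ be Gaussian. Apply \eqref{deviation} to the unit ball of
$\ell_1^N$. By Markov's inequality, \eqref{rip} holds with probability
at least $2/3$. By Gaussian concentration, a fixed $x\in Q_N$ violates
the inequality in \eqref{inside} with probability at most $e^{-s/2}$.
So, with probability at least $2/3$, the violating points have measure
at most $3e^{-s/2}$. For each $s$ choose a matrix with both
properties, and delete the violating points from $Q_N$. The measure
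deleted is at most
$3\sum_{s\ge12\log N}e^{-s/2}\le8N^{-6}\le\frac1{2N^2}$.
\endproof

Fix this set $A$, and put $R=\sqrt{N\log N}$.

\subsection*{Bounding the linear part}

As in Bourgain's discretization theorem \cite{Bo}, we smooth a map
into $A$ and examine its derivative. If the derivative were large, a
suitably biased input would carry the map out of one of the
ellipsoids.

\begin{proposition}                                 \label{p:linear}
  Let $1/2\le\al\le1$ and $\beta=\al/(1+\al)$. Let $g:Q_k\to A$
  satisfy $\rho(g(u),g(v))\le b\rho(u,v)^\al$ for all $u,v$. For $u$
  uniform on $Q_k$, put $L_i=\E\,u_ig(u)\in\R^N$. Then
  $$
  \Lambda:=\sum_{i=1}^k\|L_i\|_2^2\le Cb\,(kR)^\beta .
  $$
\end{proposition}

\proof
We may assume that $\Lambda>0$. Then $g$ is not constant, so $b\ge1$.
Let $G$ be the multilinear extension of $g$ to $[-1,1]^k$. It takes
values in the convex hull of $A$. We have $\partial_iG(0)=L_i$, and
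$\|\partial_iG\|_1\le b$ and $\|\partial_iG\|_\infty\le1$ everywhere.
In particular $\Lambda\le bk$.

For $a\in[-1,1]^k$ put $L_i(a)=(1-|a_i|)\,\partial_iG(a)$. Obtain $u'$
from a uniform point $u$ by replacing each $u_i$, independently and
with probability $|a_i|$, by the sign of $a_i$. Then $\E u_i'=a_i$ and
$\E u_iu_i'=1-|a_i|$, whence $\E\,u_ig(u')=L_i(a)$. By the
inequalities of Bessel and Jensen,
\begin{equation}                                    \label{bessel}
  \sum_i\|L_i(a)-L_i\|_2^2\le\E\|g(u')-g(u)\|_2^2
  \le4b\,\E\rho(u,u')^\al\le4b\,\|a\|_1^\al .
\end{equation}

Define $\tau>0$, the weights $\la_i$ and the integer $s$ by
$$
16b(\tau k)^\al=\Lambda,\qquad
\la_i=\|L_i\|_2\sqrt{k/\Lambda},\qquad
s=\Big\lceil\frac{144\,C_1^2\,b^2k\log N}{\Lambda}\Big\rceil .
$$
Then $\sum\la_i^2=k$, $\sum\la_i\le k$ and
$\sum\la_i\|L_i\|_2=\sqrt{k\Lambda}$. Also $s\ge144\log N$, so the
matrix $W=W_s$ is defined. Choose $v_i\in\R^s$ with $\|v_i\|_2=\la_i$
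and $\langle v_i,WL_i\rangle=\la_i\|WL_i\|_2$.

The function $\theta(t)={\rm sign}(t)(1-e^{-|t|})$ satisfies
$\theta'=1-|\theta|$ and $|\theta(t)|\le|t|$. Let $\zeta$ be a
standard Gaussian vector in $\R^s$, and set
$a_i=\theta(\tau\langle v_i,\zeta\rangle)$. Then
$\E\|a\|_1\le\tau k$. By \eqref{bessel} and the choice of $\tau$, we
have $\E\sum\|L_i(a)-L_i\|_2^2\le\Lambda/4$. Hence
\begin{equation}                                    \label{stable}
  \E\sum_i\la_i\|L_i(a)-L_i\|_2\le\tfrac12\sqrt{k\Lambda}.
\end{equation}

Gaussian integration by parts gives
\begin{equation}                                    \label{parts}
  \E\langle\zeta,WG(a)\rangle=\tau\,\E\sum_i\langle v_i,WL_i(a)\rangle.
\end{equation}
By \eqref{inside} and convexity, the left side is at most $2s\sqrt N$.
For the right side we apply \eqref{rip} to $L_i$ and to $L_i(a)-L_i$,
whose $\ell_1$-norms are at most $b$ and $2b$. This yields
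$$
\langle v_i,WL_i(a)\rangle\ge\la_i\Big(\sqrt s\,\|L_i\|_2
-\sqrt s\,\|L_i(a)-L_i\|_2-3C_1b\sqrt{\log N}\Big).
$$
By \eqref{stable}, \eqref{parts} and the choice of $s$,
$$
2s\sqrt N\ge\tau\Big(\tfrac12\sqrt{sk\Lambda}-3C_1bk\sqrt{\log N}\Big)
\ge\tfrac14\,\tau\sqrt{sk\Lambda}.
$$
Thus $\tau^2k\Lambda\le64sN\le Cb^2kR^2/\Lambda$, that is,
$\tau\Lambda\le CbR$. Substituting the value of $\tau$, we obtain
$(\Lambda/b)^{1+1/\al}\le CkR$.
\endproof

\subsection*{Restricting to subcubes}

An embedding need not have a large linear part. Random restrictions,
in the manner of \cite{LMN}, produce one.

\begin{proposition}                                 \label{p:no cube}
  Let $1/2\le\al\le1$. If $(Q_m,\rho^\al)$ embeds into $(A,\rho)$ with
  distortion $D$, then $m^\al\le CD^3R$.
\end{proposition}

\proof
Let $g$ be the embedding, with upper constant $b$, and expand it as
$g(u)=\sum_S\hat g(S)\prod_{i\in S}u_i$ with $\hat g(S)\in\R^N$. Leave
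each coordinate free with probability $q$, independently, and give the
others uniform random values. By orthogonality, the mean of the
quantity $\Lambda$ for the restricted map is the sum of the numbers
$\|\hat g(S)\|_2^2$, each weighted by the probability that $S$
contains exactly one free coordinate. So Proposition \ref{p:linear}
and Jensen's inequality give
$$
\sum_{S\ne\emptyset}|S|\,q(1-q)^{|S|-1}\|\hat g(S)\|_2^2
\le Cb\,(qmR)^\beta .
$$
Divide by $q$ and integrate over $(0,1)$. As $\beta\ge1/3$,
$$
3Cb\,(mR)^\beta\ge\sum_{S\ne\emptyset}\|\hat g(S)\|_2^2
\ge\tfrac14\,\E\|g(u)-g(-u)\|_2^2\ge\frac{b\,m^\al}D .
$$
Since $\al-\beta=\al\beta$, this says that
$m^\al\le(3CD)^{1/\beta}R$, and $1/\beta\le3$.
\endproof

\noindent{\bf Proof of Theorem \ref{sharp}. }
Let $N=\lfloor4\d^2n\rfloor$. Then $8\le N\le n$ and
$N\ge\frac72\d^2n$. Let $M$ be the set $A\subset Q_N$ with the metric
$d=\sqrt{n/(2N)}\,\rho$, which is isometric to a subset of $\ell_1$.
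Put $f(x)=(x_1,\ldots,x_N)$ if this point lies in $A$, and let $f(x)$
be a fixed point of $A$ otherwise.

For $i\le N$ we have $\E\rho(f(\e),f(\e^i))^2\le1+2N^2(1-\mu(A))\le2$.
The remaining edges have length zero, so \eqref{edges} holds. Next,
$$
\E\,d\big(f(\e),f(-\e)\big)\ge\sqrt{n/(2N)}\cdot N(1-N^{-2})\ge\d n,
$$
which is \eqref{diagonals}. The space $M$ has at most $2^N$ points, so
$m\le N$. The second estimate is Proposition \ref{p:no cube}.
\endproof

\section{Applications: Almost Isometric Cubes and Dense Sets}
\label{s:appl}

The distortion in Theorem \ref{main} can be brought close to $1$ at
the cost of a power of the dimension. We combine Proposition
\ref{p:cube} with the familiar device, used also in \cite{BMW}, of
passing to a range of scales on which the mean distance is almost
linear.

\begin{corollary}                                   \label{isometric}
  Let $f:Q_n\to M$ satisfy \eqref{edges} and \eqref{diagonals}. Let
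  $0<\eta\le1/4$, and let $t$ be a positive integer with
  $\d\ge(1-\eta)^t$. If
  $$
  m^{2t}\log(em)\le c\,\eta^2\d^2n,
  $$
  then $(Q_m,\rho)$ embeds into $M$ with distortion
  $(1+\eta)/(1-3\eta)$.
\end{corollary}

\proof
By Lemma \ref{l:phi}, the numbers $\sigma_l=m^l\phi(m^{-l})/n$ satisfy
$\d\le\sigma_0\le\sigma_1\le\cdots\le\sigma_t\le1$. So
$\sigma_{l-1}\ge(1-\eta)\sigma_l$ for some $1\le l\le t$. Put
$p=m^{-l}$ and $b=\phi(p)\ge\d nm^{-t}$. For $1\le j\le m$ and
$k=\lfloor m/j\rfloor\ge m/(2j)$, subadditivity gives
$$
(1-\eta)mb\le\phi(mp)\le k\,\phi(jp)+(m-kj)b .
$$
Hence $(1-2\eta)jb\le\phi(jp)\le jb$.

Let $\chi$ equal each of the $m$ coordinate functions with probability
$p$, and the constant $1$ otherwise. Points at distance $j$ are
separated by $\chi$ with probability $jp$. The assumption on $m$ makes
the error in Proposition \ref{p:cube} at most $\eta jb$.
\endproof

In particular, when $\d\ge1-\eta$ the cube has dimension of order at
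least $\eta\sqrt{n/\log n}$.

The second application concerns dense subsets of the cube. Theorem 1.1
of \cite{KK} finds a copy of $Q_m$ with distortion $1+\eta$ in every
subset of $Q_n$ of measure $\gamma\le1/2$, once
$n\ge C\eta^{-2}m^3\log(1/\gamma)$.

\begin{corollary}                                   \label{dense}
  Let $0<\eta\le1/2$, and let $B\subset Q_n$ have measure $\gamma>0$.
  If
  $$
  n\ge C\eta^{-2}m^2\log(em/\gamma),
  $$
  then there is a map $F:Q_m\to B$ such that for all $u,v$
  $$
  (1-\eta)\frac nm\,\rho(u,v)\le\rho\big(F(u),F(v)\big)
  \le(1+\eta)\frac nm\,\rho(u,v).
  $$
\end{corollary}

\proof
Let $r=3\sqrt{n\log(e/\gamma)}$. By the bounded differences inequality
for the distance to $B$, the $r$-neighborhood $A$ of $B$ has measure
at least $15/16$. Apply Proposition \ref{p:cube} to this set, to the
identity map $f$ of $Q_n$, for which $\phi(p)=pn$, and to a uniformly
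chosen coordinate function $\chi$. Let $F(u)$ be a point of $B$
nearest to $g(u)$. If $\rho(u,v)=j\ge1$, then $\rho(F(u),F(v))$
differs from $jn/m$ by at most
$30\sqrt{nj\log(em)}+2r\le\eta jn/m$.
\endproof

By Proposition \ref{p:no cube}, the exponent $2$ of $m$ in this
corollary cannot be lowered.

\end{document}
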